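# User–Item Mixture as an Implicit Graph Convolution: Unconstrained Recommenders on Locally Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolution passes information between the users of a recommender system, while embedding mixture is regarded as a regularizer. We ask whether mixture can pass this information by itself. We study UIMix, which mixes the user and item embeddings of two independent training triplets, with unconstrained scores, no regularizer, and negatives sampled by popularity. On every interaction graph of small local density, the global minimizer scores unobserved pairs by a graph convolution of infinite depth, up to user and item offsets and an explicit entrywise error. The signs of the layers depend on how the triplets are labelled.

This yields a zero–one law in a two-group planted model with average degree $n^\gamma$, where $0<\gamma<1$ and $1/\gamma$ is not an odd integer. With symmetric labels, the AUC on unobserved items tends to 1. With smoothed positive-first labels, it tends to 0 for $1/3<\gamma<1$, to 1 for $1/5<\gamma<1/3$, and continues to alternate. In the same setting, Item Mixture (IMix) ties all unobserved items.

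## 1 Introduction

Recommenders based on graph convolution networks (GCNs), such as NGCF [2] and LightGCN [3], propagate embeddings along the user–item graph. Deng et al. [1] bounded their generalization error and proposed IMix, a form of Mixup [4] that combines two item pairs of the same user. They also tested UIMix, which mixes the user embeddings too. It performed worse, and they suggested that mixing across two feature spaces may confuse the model.

The two strategies differ structurally. Scores are bilinear, so mixing both arguments makes each user score the items of another user. The UIMix loss therefore couples users even when the model does not. This raises a question: *if we remove the convolution, the rank constraint and the regularizer, what does UIMix recommend?*

Partners are drawn without regard to proximity in the graph, so one might expect only a popularity effect. In fact, the minimizer contains a personalized convolution of unbounded depth. Our contributions, all for unconstrained scores and popularity-sampled negatives, are as follows.

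- We determine the minimizer of the exact UIMix loss on every graph of small local density. Up to offsets and a controlled error, its unobserved entries are a geometrically weighted sum over all layers of a random-walk-normalized GCN (Theorem 1).
- We determine the signs of the weights. They are all positive under symmetric labels. Under smoothed positive-first labels they alternate, beginning with a negative one (Lemma 1).
- We prove a zero–one law for the AUC in a sparse two-group planted model, away from the critical degrees $n^{1/3},n^{1/5},\dots$ (Theorem 2). Above degree $n^{1/3}$, the two groups of unobserved items are, with high probability, perfectly ordered for every user or perfectly reversed for every user.

## 2 Preliminaries

### 2.1 Problem Setup

Let $R\in\{0,1\}^{\mathcal U\times\mathcal I}$ be the interaction matrix of a bipartite graph with $m$ edges and no isolated node. A node $a$ has neighborhood $\mathcal N_a$ and degree $d_a$. Put $\pi_u=d_u/m$ and $q_i=d_i/m$.

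A triplet $(u,i,i')$ consists of a uniform edge $(u,i)$ and an independent negative item $i'\sim q$. This is unfiltered popularity sampling. It is uniform sampling when all items have the same degree.

The score is $S_{ui}=e_u^Te_i$. We minimize over all real matrices $S$, which is matrix factorization with dimension at least $\min(|\mathcal U|,|\mathcal I|)$. All losses below are unchanged when a constant is added to a row of $S$.

### 2.2 Mixture Strategies

Fix $\beta>0$, draw $\lambda\sim\mathrm{Beta}(\beta,\beta)$, and put $\bar\lambda=1-\lambda$. We formalize UIMix as drawing two independent triplets $(u,i,i')$ and $(v,j,j')$ and forming the logit
$$(\lambda e_u+\bar\lambda e_v)^T\big(\lambda(e_i-e_{i'})+\bar\lambda(e_j-e_{j'})\big)=x+y .$$
Here $x=\lambda^2z_1+\lambda\bar\lambda z_3$ and $y=\lambda\bar\lambda z_2+\bar\lambda^2z_4$, where
$$z=z(S)=\big(S_{ui}-S_{ui'},\ S_{uj}-S_{uj'},\ S_{vi}-S_{vi'},\ S_{vj}-S_{vj'}\big).$$
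IMix is the same construction with the second triplet drawn conditionally on $v=u$.

The cross-entropy of a logit $t$ with label $\tilde y$ is $\phi(t)-(\tilde y-\frac12)t$, where $\phi(t)=\log(2\cosh(t/2))$. We consider two label conventions.

**Symmetric labels.** As in the analysis of [1], each triplet is independently presented as $(u,i,i')$ with label 1 or as $(u,i',i)$ with label 0, with equal probability. The labels are mixed with weights $\lambda,\bar\lambda$. Averaging over the presentations gives
$$F^{\rm sym}(z)=\tfrac12\,\mathbb E_\lambda\big[\phi(x+y)+\phi(x-y)-\lambda x-\bar\lambda y\big].$$

**Positive-first labels.** As in BPR [5], the observed item always comes first. We smooth the label to $1-\delta$ for any fixed $\delta\in(0,\frac12)$, which keeps the optimal margin bounded. Then
$$F^{\rm pos}(z)=\mathbb E_\lambda\big[\phi(x+y)-(\tfrac12-\delta)(x+y)\big].$$

In either case the training loss is $\mathcal L(S)=\mathbb E\,F(z(S))$.

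### 2.3 Graph Convolution

For a matrix $Y$ define
$$(\mathcal TY)_{ui}=\frac1{d_ud_i}\sum_{v\in\mathcal N_i}\sum_{j\in\mathcal N_u}Y_{vj}.$$
Take input embeddings with $(h^0_u)^Th^0_i=Y_{ui}$, and let $h_a^l$ be the average of $h^{l-1}$ over $\mathcal N_a$. Then $(h_u^l)^Th_i^l=(\mathcal T^lY)_{ui}$. Thus $\mathcal T$ is one layer of a linear GCN with random-walk normalization. A positive combination of the matrices $\mathcal T^lY$ is the score obtained by concatenating rescaled layers [11].

The entry $(u,i)$ of $W=\mathcal TR$ is the edge density between $\mathcal N_u$ and $\mathcal N_i$. We use three graph parameters:
$$\rho=\max_{u,i}\frac{d_ud_i}{m},\qquad \omega=\rho-\min_{u,i}\frac{d_ud_i}{m},\qquad \epsilon=\max\Big\{\rho,\ \max_{u,i}W_{ui}\Big\}.$$
We call $\epsilon$ the *local density*. On an edge, $W_{ui}\ge1/\min(d_u,d_i)$, so small $\epsilon$ also requires large degrees. In a biregular graph, $\rho$ is the edge density and $\omega=0$.

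## 3 The Minimizer of User–Item Mixture

### 3.1 Main Results

The analysis uses four properties of $F$. Subscripts on $F$ denote partial derivatives.

**Assumptions.**

- (A1) $F$ is convex and $C^3$, and its derivatives of orders one to three are bounded.
- (A2) $F(z_1,z_2,z_3,z_4)=F(z_4,z_3,z_2,z_1)$.
- (A3) $\zeta^T\nabla^2F(z)\zeta>0$ for all $z$ and all $\zeta$ with $\zeta_1\ne0$.
- (A4) For some $M>0$, the point $z^0=(M,0,0,M)$ satisfies $F_1(z^0)=0$.

Let $H=\nabla^2F(z^0)$ and define
$$h=H_{11}+2H_{22},\qquad J=\int_0^MF_{23}(M,0,t,M)\,dt,\qquad \alpha=-\frac Jh,\qquad \kappa=-\frac{H_{23}}h .$$
Since $H_{11}>0$ and $|H_{23}|\le H_{22}=H_{33}$, we have $|\kappa|<\frac12$.

**Lemma 1 (Signs).** *Both $F^{\rm sym}$ and $F^{\rm pos}$ satisfy (A1)–(A4). For $F^{\rm sym}$, $\alpha>0$ and $\kappa>0$. For $F^{\rm pos}$, $\alpha<0$ and $\kappa<0$.*

Define the convolution $G$ and an envelope $V$ by
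$$G=\sum_{l\ge1}\kappa^{l-1}\,\mathcal T^lR,\qquad V_{ui}=\rho+\sum_{l\ge1}2^{-l}(\mathcal T^lR)_{ui}.$$

**Theorem 1 (Implicit convolution).** *Under (A1)–(A4), there are $\epsilon_0,C>0$, depending only on $F$, with the following property. For every graph with $\epsilon\le\epsilon_0$, the loss $\mathcal L$ has a minimizer $\hat S$, unique up to row constants. There are offsets $r_u$ and $c_i$ with $|c_i|\le C(\omega+\epsilon\rho)$ such that*
$$|\hat S_{ui}-r_u-M|\le C\rho\qquad\text{if }R_{ui}=1,$$
$$|\hat S_{ui}-r_u-c_i-\alpha G_{ui}|\le C\epsilon V_{ui}\qquad\text{if }R_{ui}=0 .$$

For comparison, mixing within a user creates no such term.

**Proposition 1.** *On any graph and under either label convention, every unconstrained minimizer of the IMix loss gives the same score to all unobserved items of a user.*

### 3.2 Discussion

**The Size of the Error.** In a biregular graph, the row means of $G$ equal $\rho/(1-\kappa)$. The item offsets and the row means of the error are $O(\epsilon\rho)$. The relative error is therefore $O(\epsilon)$ on average. This precision is needed in sparse graphs, where typical entries of $G$ are far smaller than its largest entries.

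**The Role of the Labels.** Suppose the partner $v$ also likes the item $i$ of $u$. Then $x$ is larger. With positive-first labels, the mixed example is already better fitted, so the upward gradient on $S_{uj}$ weakens. The first layer thus moves $u$ away from the items of similar users. With symmetric labels, a larger $x$ weakens the restoring term $\phi'(x+y)-\phi'(x-y)$ while the label term stays fixed, so $S_{uj}$ rises.

**The Role of Mixing Both Sides.** Suppose we mix only the two users, or only the two item pairs, with smoothed positive-first labels. After symmetrization, no term of the loss contains both $z_2$ and $z_3$. Hence $F_{23}=0$ and $\alpha=0$. The convolution requires both mixtures together.

## 4 Learning Guarantee in a Planted Model

Take $n$ users and $n$ items, with $n$ even. Half of each side has group $g=+1$ and half has $g=-1$. Fix $\sigma,\gamma\in(0,1)$, put $p=n^{\gamma-1}$, and draw independently
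$$R_{ui}\sim\mathrm{Bernoulli}\big(p(1+\sigma g_ug_i)\big).$$
A *test triple* is a triple $(u,i,k)$ with $R_{ui}=R_{uk}=0$ and $g_i=g_u\ne g_k$. The AUC is the fraction of test triples with $\hat S_{ui}>\hat S_{uk}$, counting ties as one half. By Proposition 1, IMix has AUC exactly $\frac12$.

**Theorem 2 (Zero–one law).** *Suppose $\frac1{2l_*+1}<\gamma<\frac1{2l_*-1}$ for an integer $l_*\ge1$. Let $\hat S$ be the unconstrained UIMix minimizer, and let $n\to\infty$.*

1. *With symmetric labels, the AUC tends to 1 in probability.*
2. *With smoothed positive-first labels, the AUC tends in probability to 0 if $l_*$ is odd and to 1 if $l_*$ is even.*
3. *If $\gamma>\frac13$, then with probability tending to 1, every test triple is ordered correctly under symmetric labels and incorrectly under smoothed positive-first labels.*

Table 1: Limiting AUC at average degree $n^\gamma$.

| Strategy | $\frac13<\gamma<1$ | $\frac15<\gamma<\frac13$ | $\frac17<\gamma<\frac15$ | $\frac19<\gamma<\frac17$ |
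|---|---|---|---|---|
| IMix | 1/2 | 1/2 | 1/2 | 1/2 |
| UIMix, symmetric | 1 | 1 | 1 | 1 |
| UIMix, positive-first | 0 | 1 | 0 | 1 |

**Remark 1.** The unbounded depth matters. The proof shows that the layers $l<l_*$ vanish on almost all pairs, so truncating $G$ below depth $l_*$ gives limiting AUC $\frac12$. The first layer that reaches a typical pair determines the sign, and this causes the alternation.

## 5 Related Work

**Theory of Mixup.** Zhang et al. [6] and Carratino et al. [7] interpret Mixup as regularization through second-order expansions, and [1] follows this approach for IMix. Fisher et al. [10] study Mixup minimizers for classification with unconstrained features, which is the analogue of our model. Mixing user and item embeddings is also used in practice, for example in MixRec [17].

**Differences from Earlier Links to Graph Convolution.** Two works are closest to ours.

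(1) Han et al. [8] rewrite graph convolution as Mixup. Their partners are the neighbors of a node, and mixing is repeated at test time. Our result runs in the converse direction: the partners are independent, no mixing occurs at test time, and the convolution comes from minimization.

(2) Wu et al. [9] show that gradient steps on a contrastive recommendation loss act as graph convolutions. The equilibrium they identify is the empirical interaction distribution, which is zero on all unobserved pairs. For UIMix, the convolution is present at the global optimum and ranks those pairs.

**Graph Filters.** Geometrically weighted walk counts go back to Katz [13], and two-sided neighbor averaging to SimRank [14]. Shen et al. [12] relate GCN recommenders to explicit filters, and Borgs et al. [15] use long paths for sparse collaborative filtering. We do not claim that $G$ is a new kind of filter, or that UIMix improves recovery thresholds for block models. The new fact is that a mixture loss computes this filter.

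## 6 Conclusion

With unconstrained scores and popularity-sampled negatives, mixing users and items performs a graph convolution on locally sparse graphs. The label convention can decide between perfect and reversed recommendations.

The effect is typically of the order of the edge density, so a rank constraint or weight decay may dominate it. Our results give a mechanism by which UIMix can hurt, but they do not show that it caused the experimental gap in [1]. They also do not cover unsmoothed positive-first labels or the critical exponents.

## Notations

The *row means* of a matrix $Y$ are $\sum_kq_kY_{wk}$, and its *column means* are $\sum_w\pi_wY_{wk}$. Matrix inequalities and $O(\cdot)$ terms are entrywise. The *oscillation* of an array is its largest entry minus its smallest. In Appendix B, all implied constants depend only on $F$.

## A Proofs of Lemma 1 and Proposition 1

### A.1 Proof of Lemma 1

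We have $\phi'(t)=\frac12\tanh(t/2)$. The function $\phi''$ is positive, even and strictly decreasing in $|t|$, and $\phi''$ and $\phi'''$ are bounded. This gives (A1). Property (A2) holds because $\lambda$ and $\bar\lambda$ have the same law.

For both losses,
$$\zeta^T\nabla^2F\,\zeta\ge\tfrac12\mathbb E\Big[\phi''(x+y)\big(\lambda^2\zeta_1+\lambda\bar\lambda(\zeta_2+\zeta_3)+\bar\lambda^2\zeta_4\big)^2\Big].$$
The polynomial being squared equals $\zeta_1$ at $\lambda=1$. If $\zeta_1\neq0$, it is nonzero almost surely, which proves (A3).

For (A4), let $f(t)=F(t,0,0,t)$, so that $f'(t)=2F_1(t,0,0,t)$ by (A2). For both losses $f'(0)<0$. The limit of $f'$ at $+\infty$ is
$$\tfrac12\mathbb E\big[\max(\lambda^2,\bar\lambda^2)-\lambda\cdot\lambda^2-\bar\lambda\cdot\bar\lambda^2\big]>0$$
for $F^{\rm sym}$, and $\delta\,\mathbb E[\lambda^2+\bar\lambda^2]>0$ for $F^{\rm pos}$. Hence $f'$ has a positive zero $M$.

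Finally,
$$F^{\rm sym}_{23}=\tfrac12\mathbb E\big[\lambda^2\bar\lambda^2(\phi''(x+y)-\phi''(x-y))\big],\qquad F^{\rm pos}_{23}=\mathbb E\big[\lambda^2\bar\lambda^2\phi''(x+y)\big]>0 .$$
At $(M,0,t,M)$ with $t\ge0$ we have $x,y>0$, so $F^{\rm sym}_{23}<0$. The signs of $\alpha$ and $\kappa$ follow. ∎

### A.2 Proof of Proposition 1

The IMix loss of user $u$ has the form $\mathbb Ef(S_{ui}-S_{ui'},S_{uj}-S_{uj'})$. The four items are independent, and $f$ is strictly convex in each argument. Unobserved items occur only as $i'$ or $j'$.

Replace the unobserved scores of $u$ by their $q$-weighted average. Apply Jensen's inequality to $i'$ conditionally on its being unobserved, and then to $j'$. The loss strictly decreases unless these scores were already equal. ∎

## B Proof of Theorem 1

Write $S=MR+X$, and use the row constants to place $X$ in the space $\mathcal X$ of matrices with zero row means. Let $\Lambda_{wk}=\rho$ on edges and $\Lambda_{wk}=V_{wk}$ on non-edges. Put
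$$K=\|X\|=\max_{w,k}\frac{|X_{wk}|}{\Lambda_{wk}},\qquad \eta=\epsilon(1+K)^2 .$$
The argument has three parts.

- Linearize the gradient at $MR$ with an entrywise remainder (Lemmas B.1–B.3).
- Solve the linearized equations with constants independent of the graph (Steps 1–3).
- Show by continuation that the true minimizer lies where the linearization is valid (Step 4).

### B.1 Auxiliary Lemmas

**Lemma B.1.**

*(i) Each row mean of $\mathcal TY$ is an average of column means of $Y$. Each column mean of $\mathcal TY$ is an average of row means of $Y$.*

*(ii) For $l\ge0$, the row and column means of $\mathcal T^lR$ lie in $[\rho-\omega,\rho]$. Those of $V$ are at most $2\rho$.*

*(iii) $\rho\le V\le2\epsilon$ and $\mathcal T(V+R)\le2V$. In particular, $W\le 2V$.*

*Proof.* A uniform neighbor of an item drawn from $q$ has law $\pi$, and a uniform neighbor of a user drawn from $\pi$ has law $q$. This gives (i).

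The row mean of $R$ at $w$ is the average of $d_wd_k/m$ over $k\in\mathcal N_w$, and similarly for columns. Together with (i), this gives (ii).

Since $\mathcal T$ averages entries, $\mathcal T^lR\le\epsilon$ for $l\ge1$. Also $\mathcal T(V+R)=2V-\rho$. This gives (iii). ∎

Fix a user $w$ and an item $k$. We condition the two triplets on $u=w$ and on one of the following:

(a) $i=k$, which requires $(w,k)$ to be an edge; (b) $i'=k$; (c) $j=k$; (d) $j'=k$.

The vector $z$ reads eight user–item pairs. The pairs $(u,i)$ and $(v,j)$ are always edges. The other six are
$$(u,i'),\ (u,j),\ (u,j'),\ (v,i),\ (v,i'),\ (v,j').$$
In each of cases (b)–(d), one of these six is *pinned* to $(w,k)$. We call the unpinned ones *free*. The pair $(v,i)$ in case (c) is *exceptional*.

**Lemma B.2.**

*(i) The expected entry of a matrix $Y$ at the exceptional pair is $(\mathcal TY)_{wk}$. At any other free pair, it is an average of row or column means of $Y$, and it depends on at most one of $w,k$.*

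*(ii) Any two of the free pairs are both edges with probability at most $\rho\epsilon$.*

*Proof.* (i) In case (c), $v$ and $i$ are independent and uniform on $\mathcal N_k$ and $\mathcal N_w$. In every other free pair, one coordinate has law $\pi$ or $q$ and is independent of the other coordinate. The law of that other coordinate depends on at most one of $w,k$.

(ii) By (i), each free pair is an edge with probability at most $\epsilon$. There are three cases.

*(Case 1) One pair contains an unconditioned negative that the other does not contain.* Given all other variables, this pair is an edge with probability at most $\rho$. The bound follows.

*(Case 2) Both pairs contain the same unconditioned negative.* Since $q_a\le\rho/d_w$ for each item $a$, the probability is
$$\mathbb E\sum_{a\in\mathcal N_w}q_aR_{va}\le\rho\,\mathbb E\frac1{d_w}\sum_{a\in\mathcal N_w}R_{va}.$$
The last expectation is $W_{wk}$ in case (c), and at most $\rho$ otherwise.

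*(Case 3) Neither pair contains an unconditioned negative.* Only one such free pair exists in case (c), so we are in case (a), (b) or (d). Then $(v,j)$ is a uniform edge independent of $i$. The two pairs are among $(w,j)$, $(v,i)$ and, in cases (b) and (d), $(v,k)$. For each fixed item $a$,
$$\mathbb P(R_{wj}=R_{va}=1)=\frac{d_wd_a}mW_{wa}\le\rho\epsilon .$$
This covers $(w,j)$ together with either of the others. For $(v,i)$ and $(v,k)$, the bound $\pi_v\le\rho/d_k$ gives
$$\sum_{v\in\mathcal N_k}\frac{\pi_v}{d_w}\sum_{a\in\mathcal N_w}R_{va}\le\rho W_{wk}\le\rho\epsilon .\qquad∎$$

By (A2) and the exchangeability of the triplets,
$$\frac12\frac{\partial\mathcal L}{\partial S_{wk}}=\frac{R_{wk}}m\,\mathbb E_{\rm a}F_1+\frac{d_wd_k}{m^2}\,Q_{wk},\qquad Q_{wk}=-\mathbb E_{\rm b}F_1+\mathbb E_{\rm c}F_2-\mathbb E_{\rm d}F_2,$$
where the first term is absent on non-edges. Define the rescaled gradient
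$$\Gamma(X)_{wk}=\begin{cases}\mathbb E_{\rm a}F_1+\dfrac{d_wd_k}mQ_{wk}&\text{on edges},\\[4pt] Q_{wk}&\text{on non-edges}.\end{cases}$$

Let $\chi_k$ be the column mean of $X$, and let $\bar\chi_w$ be the average of $\chi$ over $\mathcal N_w$. Let $X^+_w$, $X^+_k$ and $\mu$ be the averages of $X$ over the edges at $w$, the edges at $k$, and all edges. Since $X\in\mathcal X$, we have $\sum_kq_k\chi_k=0$.

**Lemma B.3 (Linearization).** *There are arrays $(f_{wk})$, $(f_w)$ and $(f_k)$, independent of $X$, each of size $O(\rho)$ and oscillation $O(\omega)$, such that the following holds for all $X\in\mathcal X$. On edges,*
$$\Gamma(X)_{wk}=H_{11}X_{wk}+H_{13}\chi_k+H_{14}\mu+f_{wk}+O(\eta\rho).\tag{1}$$
*On non-edges,*
$$\Gamma(X)_{wk}=hX_{wk}+H_{23}(\mathcal TX)_{wk}+A_w+B_k+JW_{wk}+f_w+f_k+O(\eta V_{wk}),\tag{2}$$
*where*
$$A_w=-H_{11}X_w^+-(H_{13}+H_{23})\bar\chi_w-(H_{13}+H_{14})\mu,\qquad B_k=H_{13}(2\chi_k+X_k^+).$$

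*Proof.* Consider case (a) with $(w,k)$ an edge, or cases (b)–(d) with $(w,k)$ a non-edge. We have $z(S)=z(MR)+z(X)$, and Lemmas B.1 and B.2(i) give three facts.

- $z(MR)=z^0$ unless a free pair is an edge. This event has probability $O(\Lambda_{wk})$.
- $|z(X)|=O(K\epsilon)$ always.
- $\mathbb E|z(X)|=O(K\Lambda_{wk})$. Indeed, the pairs $(u,i)$, $(v,j)$ and the non-exceptional free pairs contribute $O(K\rho)$. The pinned and exceptional pairs contribute $O(KV_{wk})$.

For $t\in\{1,2\}$, Taylor's formula at $z(MR)$ therefore gives
$$\mathbb EF_t(z(S))=\mathbb EF_t(z(MR))+\nabla F_t(z^0)\cdot\mathbb Ez(X)+O(\eta\Lambda_{wk}).$$
By Lemma B.2(ii),
$$\mathbb EF_t(z(MR))=F_t(z^0)+\sum_{e\text{ free}}a_e\,\mathbb P(e\text{ is an edge})+O(\rho\epsilon).$$
Here $a_e$ is the change in $F_t$ when $e$ alone is an edge, and it does not depend on the graph.

For the exceptional pair, $a_e=F_2(M,0,M,M)-F_2(z^0)=J$ and the probability is $W_{wk}$. Every other probability lies in $[\rho-\omega,\rho]$ and depends on at most one of $w,k$. These other terms form the arrays $f$.

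Since $X$ has zero row means, $\mathbb Ez(X)$ is as follows.

| Case | $z_1$ | $z_2$ | $z_3$ | $z_4$ |
|---|---|---|---|---|
| (a) | $X_{wk}$ | $0$ | $\chi_k$ | $\mu$ |
| (b) | $X_w^+-X_{wk}$ | $0$ | $\bar\chi_w-\chi_k$ | $\mu$ |
| (c) | $X_w^+$ | $X_{wk}$ | $(\mathcal TX)_{wk}$ | $X_k^+$ |
| (d) | $X_w^+$ | $-X_{wk}$ | $\bar\chi_w$ | $\mu-\chi_k$ |

Now $F_1(z^0)=0$, the two copies of $F_2(z^0)$ in $Q$ cancel, and $H_{24}=H_{13}$ by (A2). Substitution gives (2), as well as the contribution of $\mathbb E_{\rm a}F_1$ to (1).

It remains to treat $Q_{wk}$ on an edge. In each of cases (b)–(d), $z(MR)$ equals a fixed vector outside an event of probability $O(\epsilon)$. Hence $Q_{wk}=Q_0+O((1+K)\epsilon)$, where $Q_0$ depends only on $F$. Including $Q_0d_wd_k/m$ in $f_{wk}$ gives (1). ∎

### B.2 Solving the Stationarity Equations

For $s\in[0,1]$, consider the equation
$$\Gamma(X)=(1-s)\Gamma(0),\qquad X\in\mathcal X .\tag{3}$$
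It is equivalent to $\nabla\mathcal L(MR+X)=(1-s)\nabla\mathcal L(MR)$. In Steps 1–3, let $X$ be a solution with $\eta\le1$, and put $\Delta=\omega+\eta\rho\le2\rho$.

**Step 1: Observed entries.** Applying (1) at $X$ and at $0$ gives, on edges,
$$H_{11}X_{wk}+H_{13}\chi_k+H_{14}\mu+sf_{wk}=O(\eta\rho).$$
Averaging over edges gives $(H_{11}+H_{14})\mu=O(\rho)$. By (A3) with $\zeta=(1,0,0,1)$, we have $H_{11}+H_{14}>0$, so $\mu=O(\rho)$. Subtracting the averaged equation gives
$$X_{wk}=\mu-\frac{H_{13}}{H_{11}}\chi_k+O(\Delta)\quad\text{on edges}.\tag{4}$$
The same formula holds for $X_k^+$.

**Step 2: Column means.** For all $(w,k)$,
$$hX_{wk}+H_{23}(\mathcal TX)_{wk}+sJW_{wk}+(A_w+sf_w)+(B_k+sf_k)=O\big(\eta(V+R)_{wk}\big).\tag{5}$$
On non-edges this follows from (2) and (3). On edges it holds because every term on the left is $O((1+K)\epsilon)$, while $R_{wk}=1$.

Take column means in (5). By Lemma B.1, those of $\mathcal TX$ vanish, those of $W$ have oscillation at most $\omega$, and those of $V+R$ are at most $3\rho$. Using (4) in $B_k$, we find that $(h'\chi_k)_k$ has oscillation $O(\Delta)$, where
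$$h'=h+2H_{13}-\frac{H_{13}^2}{H_{11}}=(H_{11}+2H_{13}+H_{33})+\Big(H_{33}-\frac{H_{13}^2}{H_{11}}\Big).$$
The first bracket is positive by (A3), and the second is nonnegative by convexity. Since $\sum_kq_k\chi_k=0$, it follows that $\chi_k=O(\Delta)$.

By (4), $X=\mu+O(\Delta)$ on edges. Consequently, the arrays $(A_w+sf_w)$ and $(B_k+sf_k)$ have size $O(\rho)$ and oscillation $O(\Delta)$.

**Step 3: Unobserved entries.** Dividing (5) by $h$ gives
$$(I-\kappa\mathcal T)X=s\alpha W+(r^0_w+c^0_k)_{w,k}+O(\eta(V+R)),$$
where $r^0$ and $c^0$ have size $O(\rho)$ and oscillation $O(\Delta)$. Apply $(I-\kappa\mathcal T)^{-1}=\sum_{l\ge0}\kappa^l\mathcal T^l$ to each term.

- The first term becomes $s\alpha G$.
- The operator $\mathcal T$ maps $(r_w+c_k)$ to $(r'_w+c'_k)$, where $r'$ consists of averages of $c$, and $c'$ of averages of $r$. The second term therefore keeps its form and its bounds.
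- We have $\mathcal T^l(V+R)\le2^l(V+R)$ and $2|\kappa|<1$. The third term therefore remains $O(\eta(V+R))$.

After moving a constant from the item term to the user term, we obtain on non-edges
$$X_{wk}=s\alpha G_{wk}+r_w+c_k+O(\eta V_{wk}),\qquad r_w=O(\rho),\quad c_k=O(\Delta).\tag{6}$$
Since $|G|\le2V$, equation (6) and Step 2 give $\|X\|\le C_0$ for a constant $C_0$ depending only on $F$.

**Step 4: Continuation.** Set $\epsilon_0=(C_0+2)^{-2}$ and assume $\epsilon\le\epsilon_0$. A solution of (3) with $\|X\|\le C_0+1$ has $\eta\le1$. By Steps 1–3, it then satisfies $\|X\|\le C_0$.

The Hessian of $\mathcal L$ is positive definite on $\mathcal X$. Indeed, by (A3), a null direction $Y$ has $Y_{ui}=Y_{ui'}$ for every edge $(u,i)$ and every item $i'$. Its rows are therefore constant, and so $Y=0$. Hence $X\mapsto\nabla\mathcal L(MR+X)$ is a local diffeomorphism from $\mathcal X$ into the matrices with zero row sums.

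Let $\Sigma$ be the set of $s\in[0,1]$ for which (3) has a solution with $\|X\|\le C_0$. It contains $0$, and it is closed by compactness. It is open in $[0,1]$: the inverse function theorem gives nearby solutions with norm at most $C_0+1$, and these have norm at most $C_0$. Thus $1\in\Sigma$.

The solution at $s=1$ is a stationary point of the convex function $\mathcal L$. It is therefore a global minimizer, and it is unique up to row constants. It has $\eta=O(\epsilon)$, so (6) and the bound $X=O(\rho)$ on edges prove the theorem. ∎

## C Proof of Theorem 2

Let $D=np=n^\gamma$. The plan is as follows.

- Verify the hypothesis of Theorem 1 (Step 1).
- Evaluate each layer at a typical pair by the standard second-moment method [16], and sum the layers (Steps 2 and 3).
- Make the estimates uniform when $\gamma>1/3$ (Step 4).

**Step 1: Graph parameters.** By Chernoff and union bounds, the following event $\mathcal E$ has probability tending to 1. Every node has $(1+o(1))D(1+\sigma)/2$ neighbors in its own group and $(1+o(1))D(1-\sigma)/2$ in the other. Any two users have $O(Dp+\log n)=o(D)$ common neighbors.

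On $\mathcal E$ we have $\rho=(1+o(1))p$ and $\omega=o(p)$. Moreover,
$$W_{ui}=\frac1{d_i}\sum_{v\in\mathcal N_i}\frac{|\mathcal N_u\cap\mathcal N_v|}{d_u}\le\frac1{d_i}+o(1),$$
so $\epsilon\to0$. Theorem 1 now gives, uniformly over non-edges,
$$\hat S_{ui}=r_u+\alpha G_{ui}+o(p)+O(\epsilon V_{ui}).\tag{7}$$

**Step 2: One layer at a typical pair.** Draw $(u,i)$ uniformly and independently of $R$. Fix $l\ge1$, and put $t=2l+1$ and $Y_l=(\mathcal T^lR)_{ui}/p$. On $\mathcal E$, the entry $(\mathcal T^lR)_{ui}$ equals $(1+o(1))D^{-2l}$ times the number of walks of length $t$ from $u$ to $i$. By Lemma B.1(ii), the average of $Y_l$ over all pairs is at most $1+o(1)$ on $\mathcal E$, uniformly in $l$.

*(Case 1) $l<l_*$.* The expected number of paths of length at most $t$ from $u$ to $i$ is $O(D^t/n)=o(1)$. Hence $Y_l=0$ with probability tending to 1.

*(Case 2) $l\ge l_*$.* Let $Z$ count the self-avoiding paths of length $t$ from $u$ to $i$. The groups are balanced, so conditionally on $(u,i)$,
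$$\mathbb EZ=(1+o(1))\,n^{t-1}p^t\,y_l,\qquad y_l=1+\sigma^tg_ug_i .$$
Suppose two paths share $e$ edges, with $1\le e<t$. No component of the shared edges contains both endpoints, so the paths share at least $e$ internal nodes. Such pairs contribute $O(n^{2t-2-e}p^{2t-e})$ to the variance. Identical paths contribute at most $\mathbb EZ$. Therefore
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big(\frac1D+\frac n{D^t}\Big)=o(1).$$

Paths are walks, so the bounded variable $(y_l-Y_l)_+\mathbf 1_{\mathcal E}$ tends to 0 in probability, and hence in mean. The average of $y_l$ over pairs is 1, and that of $Y_l$ is at most $1+o(1)$. Thus $(Y_l-y_l)_+\mathbf 1_{\mathcal E}$ also tends to 0 in mean. We conclude that $Y_l-y_l\to0$ in probability.

**Step 3: Summing the layers.** On $\mathcal E$, the tail $\sum_{l>L}|\kappa|^{l-1}Y_l$ has average $O(2^{-L})$, and $\epsilon V_{ui}/p$ has average $o(1)$. A uniform pair is a non-edge with probability $1-o(1)$. By (7), Step 2 and Markov's inequality,
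$$\frac{\hat S_{ui}-r_u}p-\frac{\alpha\kappa^{l_*-1}}{1-\kappa}-\theta\,g_ug_i\longrightarrow0\ \text{ in probability},\qquad \theta=\frac{\alpha\kappa^{l_*-1}\sigma^{2l_*+1}}{1-\kappa\sigma^2}.\tag{8}$$

On $\mathcal E$ there are $(1+o(1))n^3/4$ test triples, and any set of $o(n^2)$ pairs affects only $o(n^3)$ of them. The AUC therefore tends to 1 if $\theta>0$ and to 0 if $\theta<0$. By Lemma 1, $\theta>0$ under symmetric labels, and $\theta$ has sign $(-1)^{l_*}$ under positive-first labels. This proves parts 1 and 2.

**Step 4: Uniformity for $\gamma>1/3$.** Condition on row $u$ and column $i$ of $R$, with $R_{ui}=0$ and with the neighbor counts of $u$ and $i$ as in Step 1. Then $d_ud_iW_{ui}$ is a sum of independent Bernoulli variables with mean
$$d_ud_i\,p\,\big(1+\sigma^3g_ug_i+o(1)\big),$$
which has order $n^{3\gamma-1}$. By Chernoff and union bounds, with probability tending to 1, the case $l=1$ of
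$$(\mathcal T^lR)_{ui}=p\big(1+\sigma^{2l+1}g_ug_i+o(1)\big)\tag{9}$$
holds uniformly over non-edges.

Suppose (9) holds for some $l$. It then holds on all pairs with an additional error $O(\epsilon R_{ui})$. The operator $\mathcal T$ maps $(g_ug_i)$ to $(\sigma^2g_ug_i+o(1))$. It maps $\epsilon R$ to $\epsilon W$, which is $o(p)$ on non-edges. Thus (9) holds for $l+1$, and hence for every fixed $l$.

Finally, let $b_l$ be the largest non-edge entry of $\mathcal T^lR$. Since $\mathcal T^lR\le b_l+\epsilon R$, we have $b_{l+1}\le b_l+\epsilon b_1$. Hence $b_l\le3lp$ for all $l$. It follows that $V=O(p)$ on non-edges, and that the tail of $G/p$ is uniformly small there.

The convergence in (8), with $l_*=1$, is therefore uniform over non-edges. With probability tending to 1, every test triple is ordered according to the sign of $\alpha$. This proves part 3. ∎
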